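# Small quasi-monotone decision trees for ordinal classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

When attributes and classes are ordered, a decision tree should respect that order. Potharst, Bioch and van Dordregt proved that their induction algorithm yields a quasi-monotone tree, but gave no bound on its size. We show that this size can be exponential, under every splitting rule, when two leaves suffice. We then give a new top-down algorithm for $k$ classes and discrete or continuous attributes. It takes polynomial time per node and yields a quasi-monotone tree with at most $1+P\,s^{\ln P}$ leaves. Here $s$ is the least possible number of leaves, and $P$ is the number of pairs of data points with different classes. Unless NP = RP, no algorithm with polynomial time per node lowers the exponent to $(1-\varepsilon)\ln P$. Nor can quasi-monotonicity be strengthened to monotonicity: in the worst case the smallest monotone tree has $2^{\Theta(s)}$ leaves.

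## 1 Introduction

In ordinal classification, an object that scores at least as well as another on every attribute should not receive a lower class. A decision tree with this property is called monotone. A quasi-monotone tree need only have the property for pairs of objects with a data point between them.

Makino *et al.* [15] introduced this relaxation for two classes. Potharst, Bioch and van Dordregt [17] extended it to $k$ classes. Their main theorem says that a family of top-down algorithms, called QMT, always produces a quasi-monotone tree. They propose to use this tree directly or to repair it into a monotone one, and they leave the complexity of generating either kind of tree open. For monotone induction and repair see [16], and for later methods see the surveys [5, 18]. We know of no result in this literature that bounds the size of the generated tree in terms of the optimum.

The closest guarantees come from two other areas.

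- Ehrenfeucht and Haussler [9] find an ordinary decision tree consistent with the data in time $m\,N^{O(\log s)}$, where $m$ is the number of data points and $N$ the number of available tests. Their method searches recursively with backtracking. Its size bound $N^{O(\log s)}$ grows with the number of attributes, and settling even the first test takes quasi-polynomial time.
- Greedy methods for submodular covering [7, 10] choose each test in polynomial time and approximate the worst-case or expected depth within a logarithmic factor. Depth says little about size, since a tree with $s$ leaves may have depth $s-1$.

In this report we strengthen the theorem of [17] by a size guarantee that holds for every dataset, does not depend on the number of attributes, and needs only polynomial time per node (Theorem 1). QMT has no such guarantee under any splitting rule (Proposition 1). We then show that the new theorem is sharp in two respects. Monotone trees can be exponentially larger than quasi-monotone ones, so the word "quasi" cannot be dropped (Theorem 2). The exponent in the size bound is optimal, including its leading constant (Theorem 3).

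Our running example is the bank loan dataset of [17], shown in Table 1 with its values coded as integers.

| income | education | criminal record | loan |
|:-:|:-:|:-:|:-:|
| 0 | 0 | 1 | 0 |
| 0 | 0 | 2 | 1 |
| 1 | 1 | 2 | 2 |
| 2 | 0 | 2 | 2 |
| 2 | 1 | 2 | 3 |

Table 1: The coded bank loan dataset

## 2 Quasi-monotone classification rules and conflicts

Let $X=X_1\times\dots\times X_n$ be a product of linearly ordered sets, ordered coordinatewise. Let $C=\{c_{\min},\dots,c_{\max}\}$ be a finite linearly ordered set of classes. A *dataset* $\mathcal D=(D,\lambda)$ consists of a set $D\subseteq X$ of $m$ points and a labeling $\lambda:D\to C$. All our datasets are *monotone*: $a\le b$ implies $\lambda(a)\le\lambda(b)$.

An *extension* of $\mathcal D$ is a rule $f:X\to C$ that agrees with $\lambda$ on $D$. As in [17], $M(\mathcal D)$ is the set of monotone extensions. The set $Q(\mathcal D)$ consists of the *quasi-monotone* extensions, those with $f(x)\le f(y)$ whenever $x\le d\le y$ for some $d\in D$. The next lemma restates Lemma 4 of [17].

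**Lemma 1** *A rule $f$ belongs to $Q(\mathcal D)$ if and only if, for all $d\in D$ and $x\in X$,*

$$x\ge d\Rightarrow f(x)\ge\lambda(d),\qquad x\le d\Rightarrow f(x)\le\lambda(d).\tag{1}$$

**Proof:** For $f\in Q(\mathcal D)$, apply the definition to $d\le d\le x$ and to $x\le d\le d$. Conversely, (1) gives $f(d)=\lambda(d)$, and it gives $f(x)\le\lambda(d)\le f(y)$ whenever $x\le d\le y$. □

Our trees are finite and binary, with tests $x_i<c$ where $c\in X_i$. The left branch of this test carries the condition $x_i<c$, and the right branch carries $x_i\ge c$. We identify a node with the set $T\subseteq X$ of points that reach it. Nodes are required to be nonempty, which can always be arranged by pruning. In particular, no path tests a Boolean attribute twice.

A tree is *quasi-monotone* for $\mathcal D$ if its rule belongs to $Q(\mathcal D)$, and *monotone* for $\mathcal D$ if its rule belongs to $M(\mathcal D)$. Let $s_Q$ and $s_M$ be the least numbers of leaves of such trees. Clearly $s_Q\le s_M$. Both are finite, since the monotone extension

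$$\hat\lambda(x)=\max\{\lambda(d):d\in D,\ d\le x\}$$

depends on finitely many tests. Here and below, the maximum of an empty set of classes is $c_{\min}$.

**Definition 1** A *conflict* is a pair $(a,b)\in D\times D$ with $\lambda(a)>\lambda(b)$. The number of conflicts is $P$, so $P\le\binom m2$. The left branch of the test $x_i<c$ *resolves* $(a,b)$ if $a_i\ge c$. The right branch resolves it if $b_i<c$.

For a node $T$, let $A(T)$ be the set of data points that satisfy the conditions of all left branches on the path to $T$. Let $B(T)$ be the corresponding set for the right branches. Let $E(T)$ be the set of conflicts in $A(T)\times B(T)$. These are exactly the conflicts that no branch on the path resolves.

**Lemma 2** *For every tree the following statements hold.*

*a) A point of $X$ lies below some point of a node $T$ if and only if it satisfies all left branches on the path to $T$. It lies above some point of $T$ if and only if it satisfies all right branches on that path.*

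*b) The tree is quasi-monotone if and only if the label of each leaf $T$ is at least every label in $A(T)$ and at most every label in $B(T)$.*

*c) The leaves have such a labeling if and only if $E(T)=\emptyset$ for each leaf $T$. In that case $T$ may be labeled $\max\{\lambda(a):a\in A(T)\}$.*

**Proof:** a) Left branches impose upper bounds, so every point below a point of $T$ satisfies them. Conversely, suppose $a$ satisfies them, and take any $z\in T$. The coordinatewise maximum of $a$ and $z$ satisfies every condition on the path and lies above $a$. The second statement is symmetric.

Part b) follows from a) and Lemma 1, and c) follows from b). □

## 3 Induction of small quasi-monotone decision trees

QMT passes information between sibling nodes by creating new labeled points. Our algorithm creates none. It carries the sets $A(T)$ and $B(T)$, which by Lemma 2 express exactly what quasi-monotonicity requires at $T$.

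```
tree(D):
    grow(D, D)

grow(A, B):
    if A × B contains no conflict then
        make a leaf with label max{λ(a) : a ∈ A}
    else
        let the splitting rule choose a test x_i < c;
        left subtree  := grow({a ∈ A : a_i < c}, B);
        right subtree := grow(A, {b ∈ B : b_i ≥ c})
```

Figure 1: Induction by resolving conflicts

It remains to specify the splitting rule. Consider a node with $p>0$ conflicts, and a test that leaves $p_\ell$ conflicts in the left child and $p_r$ in the right child. The test is *admissible* if $p_\ell<p$ and $p_r<p$. Its *exponent* is then the least positive integer $\alpha$ with

$$p_\ell^{\alpha}+p_r^{\alpha}<p^{\alpha}.\tag{2}$$

Dividing by $p^\alpha$ shows that (2) also holds for all larger $\alpha$. A splitting rule is *admissible* if it always chooses an admissible test. It is *balanced* if it always chooses an admissible test of least exponent. Ties may be broken in any way, for instance by an impurity measure.

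For two classes, the number of conflicts is the product measure of progress used in [7, 10]. The exponent is a discrete form of the branching numbers used to analyse backtracking algorithms [14].

**Theorem 1** *Let $\mathcal D$ be a monotone dataset with $P\ge1$ conflicts, and let $s=s_Q$.*

*a) With every admissible rule, the algorithm of Figure 1 generates a quasi-monotone tree. With some admissible rule, this tree has exactly $s$ leaves.*

*b) With every balanced rule, the number of leaves is at most*

$$1+P^{\lceil\ln s\rceil}\ \le\ 1+P\,s^{\ln P}.$$

*c) A balanced rule can be evaluated at each node, without knowledge of $s$, in time polynomial in $m$ and $n$. Here a comparison of two attribute values counts as one step.*

Note that neither the number of attributes nor the number of classes enters the bound. Its proof rests on the following lemma, in which the weighting of branches resembles the Prover–Delayer game of [3].

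**Lemma 3** *At every node $T$ with $E(T)\ne\emptyset$, some admissible test has exponent at most $\lceil\ln s\rceil$.*

**Proof:** Let $\mathcal T^*$ be a quasi-monotone tree with $s$ leaves. Since there is a conflict, $s\ge2$. For each branch $\beta$ of $\mathcal T^*$, let $\varphi(\beta)$ be the fraction of $E(T)$ that $\beta$ resolves. Give $\beta$ the weight $s^{-\varphi(\beta)}$, and give each node of $\mathcal T^*$ the product of the weights on its path.

By Lemma 2c, every path from the root of $\mathcal T^*$ to a leaf resolves all conflicts. The values of $\varphi$ on such a path therefore sum to at least 1. So each leaf has weight at most $1/s$, and the leaves have total weight at most 1.

Suppose the two branch weights summed to more than 1 at every test. Then each inner node would weigh less than its two children together. As the root has weight 1, the leaves would have total weight greater than 1. Hence some test of $\mathcal T^*$ has fractions $\varphi_\ell,\varphi_r$ with

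$$s^{-\varphi_\ell}+s^{-\varphi_r}\le1.\tag{3}$$

Both fractions are positive, since otherwise the left side exceeds 1.

Apply this test at $T$. Then $p_\ell=(1-\varphi_\ell)p$ and $p_r=(1-\varphi_r)p$, so the test is admissible. For $\alpha=\lceil\ln s\rceil$ and $0<\varphi\le1$ we have

$$(1-\varphi)^\alpha<\exp(-\alpha\varphi)\le s^{-\varphi}.$$

Together with (3), this gives (2). □

**Proof of Theorem 1:** a) By Lemma 3, an admissible test exists at every node with a conflict. If $x_i<c$ is admissible at $T$, there are $a\in A(T)$ with $a_i\ge c$ and $b\in B(T)$ with $b_i<c$. By Lemma 2a, $T$ contains a point above $a$ and a point below $b$, so both children are nonempty. Each step decreases $|A|+|B|$, so the depth is at most $2m$. By Lemma 2c, the resulting tree is quasi-monotone.

Now take a quasi-monotone tree with $s$ leaves. Suppose that a branch $\beta$ leaving an inner node $T$ resolves no member of $E(T)$. Replace the subtree at $T$ by the subtree at the end of $\beta$. The nodes of this subtree lose one condition, so they remain nonempty. Every conflict resolved by $\beta$ was already resolved above $T$, so all leaves remain free of conflicts. Lemma 2c then gives a smaller quasi-monotone tree, which is impossible.

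Thus every inner node of this tree has a conflict and an admissible test, and no leaf has a conflict. A rule that chooses these tests generates $s$ leaves.

b) Put $\alpha=\lceil\ln s\rceil$. By Lemma 3, every test chosen by a balanced rule satisfies (2) with this $\alpha$. We claim that the subtree at a node with $p$ conflicts has at most $p^\alpha$ inner nodes. This is clear for $p=0$. For $p>0$, induction bounds the number by

$$1+p_\ell^\alpha+p_r^\alpha\le p^\alpha,$$

because (2) is a strict inequality between integers. So the whole tree has at most $1+P^\alpha$ leaves. Finally, $P^\alpha\le P^{1+\ln s}=P\,s^{\ln P}$.

c) In an admissible test $x_i<c$, we may replace $c$ by the least value at least $c$ that occurs in coordinate $i$ of the data. This changes no outcome on $D$. So there are at most $mn$ tests to examine, and for each we can count $p_\ell$ and $p_r$ in $O(m^2)$ steps. The depth bound in a) gives $s\le4^m$. By Lemma 3 it therefore suffices to check (2) for $\alpha=1,\dots,2m$. The integers involved have $O(m\log m)$ bits. □

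## 4 Examples

The dataset of Table 1 has $P=9$ conflicts. At the root, the tests $x_1<1$, $x_1<2$, $x_2<1$ and $x_3<2$ give $(p_\ell,p_r)=(1,2)$, $(3,1)$, $(3,1)$ and $(0,5)$. All four have exponent 1. We choose $x_1<1$, which has the least sum.

The left child has the single conflict $(002,001)$. The test $x_3<2$ resolves it and gives leaves with classes 0 and 1. The right child has the conflicts $(212,112)$ and $(212,202)$. The test $x_1<2$ gives a left leaf with class 2. On its right branch, the test $x_2<1$ gives leaves with classes 2 and 3.

This tree has five leaves, which is optimal. A tree with four leaves would put $112$ and $202$ in one leaf, and that leaf would also contain $212$.

Our second example shows that Theorem 1 cannot be obtained by supplying QMT with a better splitting rule. Recall how QMT splits on a Boolean attribute. The left child receives the data points inside it. It also receives a copy of every other point whose label is not $c_{\max}$, with the tested attribute set to 0. The copies are labeled by $\hat\lambda$. By Lemma 5a and the theorem of [17], the left subtree is quasi-monotone for this new dataset.

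**Proposition 1** *For every $w\ge2$ there is a monotone dataset with $2w$ points and $s_Q=s_M=2$ on which QMT generates at least $2^{w-1}$ leaves, whatever splitting rule it uses.*

**Proof:** Take $C=\{0,1,2,3\}$, a Boolean attribute $x_0$, and a $w\times w$ array of Boolean attributes. The point $a^i$ has ones exactly in row $i$, and has label 1. The point $b^j$ has zeros exactly in column $j$, and has label 2. The rule $1+x_0$ is a monotone extension with two leaves.

Whatever the first test of QMT is, at least $w-1$ rows and $w-1$ columns avoid the tested attribute. For each such row $i$, the left child receives $a^i$ with label 1. For each such column $j$, it receives a copy of $b^j$. This copy lies above no data point, so its label is 0.

Suppose the left subtree has fewer than $2^{w-1}$ leaves. Then it has a path from its root to a leaf with fewer than $w-1$ tests. These tests avoid one of the above rows $i$ and one of the above columns $j$. On all attributes tested along this path, $a^i$ is 0 and the copy of $b^j$ is 1. Their conflict is therefore unresolved, contradicting Lemma 2. □

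The unused classes play no essential role. If we add the zero vector with label 0 and the all-ones vector with label 3, the copies still get label 0 and the lower bound is unchanged. A monotone tree with $2w+2$ leaves then tests $x_0$, searches column 1 for a one on the left, and searches row 1 for a zero on the right.

## 5 Sizes of monotone and quasi-monotone trees

In the experiments of [17], monotone and quasi-monotone trees had comparable sizes. In the worst case they are exponentially far apart.

**Theorem 2**

*a) Every monotone dataset satisfies $s_M\le2^{s_Q-1}$.*

*b) For every $N\ge1$ there is a two-class Boolean dataset with $s_Q\le6N+1$ and $s_M\ge3^N$.*

*c) For every prime $q$ there is a two-class Boolean dataset with $2q^3$ points, $s_Q\le q^5$ and $s_M\ge2^{q/2}$.*

By a) and b), the largest value of $s_M$ among datasets with $s_Q\le s$ is $2^{\Theta(s)}$. The datasets in b) have exponentially many points, but those in c) are small. On the latter, Theorem 1 gives $\exp(O(\ln^2q))$ leaves, whereas every method of monotone induction or repair gives at least $2^{q/2}$. So the bound of Theorem 1b is false for monotone trees.

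For b) we need a lemma. Its first step is due to Kahn, Saks and Sturtevant [11], and its second is an acyclic carrier argument of the kind familiar in algebraic topology. We prove both. We identify Boolean vectors of length $N$ with subsets of $[N]=\{1,\dots,N\}$.

**Lemma 4** *Let $g(S,Y)\in\{0,1\}$ be monotone in both $S\subseteq[N]$ and $Y\subseteq[N]$. Suppose that $g(S,Y)=0$ whenever $S\cap Y=\emptyset$, and that $g(S,[N])=1$ whenever $S\neq\emptyset$. Then for some $S$, every decision tree for $Y\mapsto g(S,Y)$ has a path that tests all $N$ attributes.*

**Proof:** A *chain* is a formal sum of subsets of $[N]$, with coefficients modulo 2. Define a linear map on chains by $\partial Y=\sum_{v\in Y}(Y\setminus\{v\})$. Then $\partial\partial=0$. Call a downward closed family $\Delta$ of sets *acyclic* if every chain $\sigma$ on $\Delta$ with $\partial\sigma=0$ equals $\partial\tau$ for some chain $\tau$ on $\Delta$.

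(i) *Let $\Delta$ be a downward closed family of subsets of $V$. If a tree of depth less than $|V|$ decides membership in $\Delta$, then $\Delta$ is acyclic.*

For a chain $\tau$ whose sets avoid $v$, let $v*\tau$ be the chain obtained by adding $v$ to each set. Then $\partial(v*\tau)=\tau+v*\partial\tau$. Let $\sigma$ be a chain on $\Delta$ with $\partial\sigma=0$. For $v\in V$, write $\sigma=\sigma_0+v*\sigma_1$, where $\sigma_0$ and $\sigma_1$ avoid $v$. Then $\partial\sigma_1=0$ and $\partial\sigma_0=\sigma_1$.

We use induction on the tree. If it is a single leaf, then $V\ne\emptyset$, and $\Delta$ is empty or contains all subsets of $V$. The first case is trivial. In the second, $\sigma=\partial(v*\sigma_0)$ for any $v\in V$.

Otherwise, let the root test $v$. By induction, the families

$$\Delta_0=\{Y\subseteq V\setminus\{v\}:Y\in\Delta\},\qquad \Delta_1=\{Y\subseteq V\setminus\{v\}:Y\cup\{v\}\in\Delta\}$$

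are acyclic. Also $\Delta_1\subseteq\Delta_0$. Choose $\tau_1$ on $\Delta_1$ with $\partial\tau_1=\sigma_1$. The chain $\sigma+\partial(v*\tau_1)=\sigma_0+\tau_1$ lies on $\Delta_0$ and has boundary zero, so it equals $\partial\tau_0$ for some $\tau_0$ on $\Delta_0$. Hence $\sigma=\partial(\tau_0+v*\tau_1)$, which proves (i).

(ii) Suppose the lemma is false. For each proper subset $R$ of $[N]$, put

$$\Delta_R=\{Y:g([N]\setminus R,Y)=0\}.$$

This family is downward closed, contains $R$, does not contain $[N]$, and grows with $R$. By (i) it is acyclic.

By induction on $|R|$, we construct a sum $h(R)$ of $(|R|+1)$-element members of $\Delta_R$ such that

$$\partial h(R)=R+h(\partial R),\tag{4}$$

where $h$ is extended linearly. The right side of (4) is already defined, and it is a sum of $|R|$-element members of $\Delta_R$. By (4) for smaller sets, its boundary is $\partial R+\partial R+h(\partial\partial R)=0$. It is therefore the boundary of a chain on $\Delta_R$. Let $h(R)$ consist of the $(|R|+1)$-element sets of that chain.

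If $|R|=N-1$, then $h(R)=0$, because $[N]\notin\Delta_R$. Sum (4) over all these $R$. With $\sigma=\partial[N]$ we obtain $0=\sigma+h(\partial\sigma)=\sigma$. But $\sigma$ is a sum of $N$ distinct sets, a contradiction. □

**Proof of Theorem 2:** a) Let $f$ be the rule of a smallest quasi-monotone tree, and put $\hat f(x)=\max\{f(y):y\le x\}$. This rule is monotone, and it is an extension by Lemma 1. By Lemma 2a, $\hat f(x)$ is determined by the outcomes at $x$ of the $s_Q-1$ tests of the tree. Performing all these tests gives a tree for $\hat f$ with at most $2^{s_Q-1}$ leaves.

b) Take Boolean attributes $x_1,\dots,x_N$ and $N$ further triples of Boolean attributes. Let $\mu_i$ be the majority value of triple $i$. The dataset consists of

- all points with $x\ne0$ and $\mu_1=\dots=\mu_N=1$, with label 1;
- all points with $x_i\mu_i=0$ for every $i$, with label 0.

These sets are disjoint. The first is upward closed and the second is downward closed. So the dataset is monotone, and by Lemma 1 every extension is quasi-monotone. One extension finds the first $i$ with $x_i=1$ and returns $\mu_i$, or returns 0 if there is no such $i$. A majority of three takes six leaves, so $s_Q\le6N+1$.

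Now take any monotone tree for the dataset. In each triple, fix one attribute to 0, fix one to 1, and leave the third free. There are $6^N$ such restrictions. Under each of them $\mu_i$ equals the free attribute of triple $i$, so the tree computes a function $g$ as in Lemma 4. Hence, for each restriction, some path of the original tree agrees with the fixed values and tests all $N$ free attributes.

For a given path and triple, at most two of the six choices have this property:

- If the path tests no attribute of the triple, there is no such choice.
- If it tests one, that attribute must be free, which leaves two choices.
- If it tests two, one of them must be free, and the outcome for the other then determines the choice.
- If it tests three, their outcomes must include both 0 and 1. The free attribute is one of the two with equal outcomes, and this determines the choice.

So each path serves at most $2^N$ restrictions, and there are at least $6^N/2^N=3^N$ leaves.

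c) Let $v$ range over the $q^2$ points of the plane $\mathbb F_q^2$, and let $H$ range over its $q^2$ non-vertical lines. There are $q^3$ incidences $v\in H$, and two distinct points lie on at most one line. Take Boolean attributes $x_v$, $y_{v,t}$ and $z_{H,t}$, where $t\in[q]$. The data points are as follows.

- The point $a^{v,t}$ has label 1. Its ones are exactly at $x_v$, at $y_{v,j}$ for all $j$, and at $z_{H,t}$ for all $H$.
- The point $b^{H,t}$ has label 0. Its zeros are exactly at $x_v$ for all $v\notin H$, at $z_{H,j}$ for all $j$, and at $y_{v,t}$ for all $v$.

The attribute $y_{v,t'}$ shows that $a^{v,t}\not\le b^{H,t'}$, so the dataset is monotone.

For the upper bound, scan the $x$-attributes in a fixed order, stopping at the second one.

- If there is no one, return 0.
- If there is exactly one, at $v$, return $\bigwedge_j y_{v,j}$.
- If the two points found lie on a line $H$, return $\bigvee_j z_{H,j}$.
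- If they lie on no such line, return 1.

Above $a^{v,t}$, the scan finds either $v$ alone or two points, and the answer is 1. Below $b^{H,t}$, every conjunction $\bigwedge_j y_{v,j}$ is 0, and any two points found determine $H$, so the answer is 0. By Lemma 1 the tree is quasi-monotone. Its number of leaves is at most

$$1+(q+1)\left(q^2+\binom{q^2}{2}\right)\le q^5.$$

For the lower bound, suppose a monotone extension $f$ has a tree with fewer than $2^{q/2}$ leaves. After fixing any set of attributes and pruning, the tree has a leaf at depth less than $q/2$.

Given $v$, fix the $x$- and $y$-attributes to their values in $a^{v,t}$, which do not depend on $t$. Take a leaf of the pruned tree at depth less than $q/2$. For some $t$, its path tests none of the attributes $z_{H,t}$. Setting all untested $z$-attributes to 1 gives a point of this leaf above $a^{v,t}$, so the leaf has label 1. Setting them to 0 instead gives a point $\xi^v$ with $f(\xi^v)=1$ and fewer than $q/2$ ones among its $z$-attributes.

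Symmetrically, given $H$, fix the $x$- and $z$-attributes as in $b^{H,t}$ and take a leaf at depth less than $q/2$. Setting the untested $y$-attributes to 0 gives a point below some $b^{H,t}$. Setting them to 1 therefore gives a point $\eta^H$ with $f(\eta^H)=0$ and fewer than $q/2$ zeros among its $y$-attributes.

Let $v\in H$. Since $f$ is monotone, some attribute is 1 in $\xi^v$ and 0 in $\eta^H$. It cannot be an $x$-attribute. So either some $z_{H,j}$ is 1 in $\xi^v$, or some $y_{v,j}$ is 0 in $\eta^H$. For each $v$, the first alternative holds for fewer than $q/2$ lines. For each $H$, the second holds for fewer than $q/2$ points. This accounts for fewer than $q^3$ incidences, a contradiction. □

The last count is similar in spirit to the spanner lower bounds for local monotonicity reconstruction in [4], which concern the number of queries rather than the number of leaves.

## 6 Complexity of generating small (quasi-)monotone trees

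Call an algorithm *nodewise polynomial* if, given a dataset and a path from the root, it computes the test or label at the end of that path in deterministic polynomial time. This covers every top-down method whose splitting, stopping, labeling and update steps take time polynomial in the size of the original dataset. Theorem 1 provides such an algorithm with at most $m^2s_Q^{\ln P}$ leaves.

**Theorem 3** *Consider two-class monotone datasets with Boolean attributes and $P\ge1$.*

*a) Let $0<\varepsilon<1$ and $c>0$. If a nodewise polynomial algorithm always generates a quasi-monotone tree with at most $m^c s_M^{(1-\varepsilon)\ln P}$ leaves, then* NP = RP.

*b) If any deterministic algorithm always outputs a quasi-monotone tree in time polynomial in $m$, $n$ and $s_M$, then* FPT = W[1].

Since $s_Q\le s_M$, both statements also hold with $s_Q$ in place of $s_M$. Both also apply to algorithms that generate monotone trees.

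We use two published results.

- For every $\delta>0$, it is NP-hard to approximate set cover within $(1-\delta)\ln\nu$, where $\nu$ is the size of the instance [8, Corollary 1.5].
- Unless FPT = W[1], no algorithm finds a dominating set of a graph $G$ within a constant factor of the optimum $\gamma$ in time $F(\gamma)|G|^{O(1)}$, for any computable $F$ [6, Theorem 1.1].

Amplifying a covering gap into a gap in tree size is an established idea [1, 2, 13], and our choice of parameters in b) follows the pattern of [2]. The amplification below keeps the dataset small, admits a small monotone tree, and preserves the leading constant.

Let $S_1,\dots,S_M$ cover a universe of $u\ge1$ elements, and let $\gamma$ be the least size of a cover. For $w\ge1$, define a dataset $\mathcal D_w$ on a $w\times M$ array of Boolean attributes $x_{ij}$.

- For each row $i$, the point $a^i$ has label 1 and ones exactly in row $i$.
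- For each element $e$, the point $b^e$ has label 0 and zeros exactly in the columns $j$ with $e\in S_j$.

Every $b^e$ has a zero in every row, so $\mathcal D_w$ is monotone. It has $m\le w+u$ and $P\le wu$.

**Lemma 5** *The dataset $\mathcal D_w$ has the following properties.*

*a) $s_M\le(w+1)^\gamma$.*

*b) In a quasi-monotone tree, every path to a leaf with label 0 has at least $w$ left branches. On every path to a leaf with label 1, the columns tested at the right branches form a cover.*

*c) Let such a tree have $L$ leaves, and let $0<\rho<1$ satisfy $\rho w\ge\ln(4L)$. Walk down from the root, going right with probability $\rho$ independently at each node. With probability at least $1/2$, the walk yields a cover of size at most $\ln(4L)/\ln(1/\rho)$.*

**Proof:** a) Number the sets so that $S_1,\dots,S_\gamma$ is a cover. Start by testing $x_{11}$. After a one, move to the next column in the same row. After a zero, move to the next row in the same column. Return 1 on passing column $\gamma$, and 0 on passing row $w$.

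This tree finds the earliest available one in each column. So it returns 1 exactly when there are $i_1\le\dots\le i_\gamma$ with $x_{i_j,j}=1$ for all $j\le\gamma$. This condition is monotone, holds at every $a^i$, and fails at every $b^e$. A path is determined by the number of zeros it meets in each of the $\gamma$ columns, so there are at most $(w+1)^\gamma$ leaves.

b) By Lemma 2b, at a leaf $T$ with label 0 the set $A(T)$ contains no $a^i$. A left branch removes at most one of these $w$ points. At a leaf with label 1, the set $B(T)$ contains no $b^e$. A right branch in column $j$ removes $b^e$ only if $e\in S_j$.

c) By b), the walk ends at a leaf with label 0 with probability at most $L(1-\rho)^w\le L\exp(-\rho w)\le1/4$. It takes more than $R=\ln(4L)/\ln(1/\rho)$ right branches with probability at most $L\rho^R=1/4$. Otherwise, b) gives a cover of size at most $R$. □

**Proof of Theorem 3:** a) We derive a randomized approximation algorithm for set cover. Instances with bounded $u$ can be solved exactly in polynomial time, so assume $u$ is large. Put $\delta=\varepsilon/4$ and $w=\lceil u^\delta\rceil$. Let $\rho$ be the power of $1/2$ with

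$$u^{-\delta(1-2\delta)}\le\rho<2u^{-\delta(1-2\delta)}.$$

Perform the walk of Lemma 5c in the tree that the assumed algorithm generates for $\mathcal D_w$. The walk has at most $wM$ steps, and we compute only the nodes it visits, so this takes polynomial time. Also run the greedy set cover algorithm, and return the smallest cover found.

By Lemma 5a, the number $L$ of leaves satisfies

$$\begin{aligned}\ln(4L)&\le\ln4+c\ln(2u)+(1-4\delta)\,\gamma\ln(w+1)\ln(wu)\\&\le\bigl((1-4\delta)(1+\delta)\delta+o(1)\bigr)\,\gamma\ln^2u,\end{aligned}$$

where $o(1)$ tends to 0 as $u\to\infty$, uniformly in $\gamma\ge1$. We distinguish two cases.

(i) $\gamma\le u^{\delta^2}$: For large $u$ we have $\ln(4L)\le u^{2\delta^2}\le\rho w$. By Lemma 5c, with probability at least $1/2$ the walk gives a cover of size at most

$$\left(\frac{(1-4\delta)(1+\delta)}{1-2\delta}+o(1)\right)\gamma\ln u\le(1-\delta)\,\gamma\ln u.$$

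The last step uses $(1-4\delta)(1+\delta)<(1-\delta)(1-2\delta)$.

(ii) $\gamma>u^{\delta^2}$: Each greedy step covers at least a fraction $1/\gamma$ of the remaining elements. After $\lceil\gamma\ln(u/\gamma)\rceil$ steps, at most $\gamma$ elements remain. So the greedy cover has size at most $\gamma\bigl((1-\delta^2)\ln u+2\bigr)$.

In both cases, with probability at least $1/2$ the approximation ratio is at most $(1-\delta^2/2)\ln u$. Since $u$ is at most the size of the instance, [8] gives NP ⊆ BPP, and hence NP = RP.

b) Let the running time be at most $(mn+s_M)^c$, where $c$ is a positive integer. Given a graph with $u$ vertices, take its closed neighbourhoods as the sets, so that covers are dominating sets. Choose a computable nondecreasing function $u_0$ such that $u\ge u_0(j)$ implies

$$u\ge\max(12,3^j)\qquad\text{and}\qquad u^{1/(2j)}\ge4c\ln u.$$

For $j=1,2,\dots$ proceed as follows. If $u<u_0(j)$, solve the instance by exhaustive search and stop. Otherwise put $w=\lceil u^{1/j}\rceil$, and run the algorithm on $\mathcal D_w$ for at most $u^{4c}$ steps. If it outputs a tree in which some leaf yields a cover of size at most $8cj$, return that cover and stop.

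Suppose this procedure reaches $j=\gamma$ with $u\ge u_0(j)$. Then $mn\le2u^3$, and Lemma 5a gives $s_M\le3^ju\le u^2$. So the running time, and with it the number $L$ of leaves, is at most $(3u^3)^c\le u^{4c}/4$. For $\rho=u^{-1/(2j)}$ we have $\rho w\ge4c\ln u\ge\ln(4L)$. By Lemma 5c, some leaf yields a cover of size at most $8cj$.

The procedure therefore stops at some $j\le\gamma$. It returns a dominating set of size at most $8c\gamma$ in time $F(\gamma)u^{O(1)}$, for a computable $F$. By [6], FPT = W[1]. □

## 7 Discussion

We have strengthened the correctness theorem of [17] to a guarantee on tree size for every monotone dataset. Unless NP = RP, its exponent $\ln P$ is asymptotically the best that a nodewise polynomial algorithm can achieve. We have also shown that repairing a quasi-monotone tree with $s$ leaves can require $2^{\Omega(s)}$ leaves, whatever method is used, and never requires more than $2^{s-1}$.

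These results also address the complexity question raised in [17]. A quasi-monotone tree can be generated in time $m^{O(\log s_Q)}$ times a polynomial in $m$ and $n$. Unless FPT = W[1], neither kind of tree can be generated in time polynomial in the input and the size of a smallest such tree. For monotone trees, [17] announces a reduction from the dualization of positive Boolean functions. That problem has recently been shown to need superpolynomial time under the Exponential Time Hypothesis [12]. Theorem 3 does not use this connection, and it applies to the quasi-monotone relaxation as well.

Two questions remain open. For datasets with polynomially many points, Theorem 2c gives $s_M\ge2^{\Omega(s_Q^{1/5})}$, and we do not know the best exponent. We also do not know whether a monotone tree can be generated in time quasi-polynomial in $m$, $n$ and $s_M$.
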